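# The Exact Length of Nonparametric Confidence Intervals with Accurate Coverage: Beyond the Bernstein Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Bernstein intervals of Yuan, Klaassen and Dette (2026) have very small undercoverage, but their overcoverage is not controlled. We determine, including the leading constant, how long an interval must be if its coverage is to stay within $\epsilon_n$ of $1-\alpha$ in both directions. The setting is random-design regression at an interior or boundary point, over a Taylor class with known envelope $M|x|^s$. The design density $f_X$ and the variance function $V$ are unknown, Lipschitz and bounded away from zero, and the response has a bounded conditional moment of order larger than two. If $\epsilon_n\to0$ and $\log(1/\epsilon_n)=n^{o(1)}$, the minimax expected length among all randomized intervals is asymptotic to
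$$
2(1-\alpha)\,c_*\,M^{\frac1{2s+1}}\Big(\frac{V(0)\log(1/\epsilon_n)}{f_X(0)\,n}\Big)^{\frac s{2s+1}},
$$
where $c_*$ is the value of an explicit variational problem. The constant $c_*$ is at most $(2/\pi)^{2s/(2s+1)}$ times that of the best Bernstein radius. For locally constant classes, and for locally linear classes at interior points, we evaluate it in closed form. At $s=2$ the ratio is then about $0.58$. Both bounds use likelihoods and moment generating functions at complex arguments, and convex duality shows that they meet.

## 1 Introduction

A confidence interval for the value $m(0)$ of a regression function can miss its nominal level from below or from above. Yuan, Klaassen and Dette (2026), henceforth YKD, control the first kind of error. Under $S$-th order smoothness, their intervals have length of order $n^{-S/(2S+1)}$ and coverage at least $1-\alpha-o(n^{-2S/(2S+1)})$. They also show that normal calibration faces a trade-off between length and coverage error, and their Table 1 compares their remainder with the coverage error of robust bias correction.

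That coverage error is an absolute error. A Bernstein interval, whose multiplier exceeds the normal quantile, overcovers by a fixed amount. We ask how far the guarantee of YKD can be strengthened in this direction, and whether the Bernstein radius remains the right one.

**Our objectives.** Let $\mathcal P$ be the regression model of Section 3, in which the Taylor remainder of $m$ at zero is at most $M|x|^s$. Fix $\alpha\in(0,1)$ and put $\rho=s/(2s+1)$. Throughout, we assume that
$$
\epsilon_n\to0,\qquad L:=\log(1/\epsilon_n)=n^{o(1)}. \tag{1}
$$
This includes every polynomial rate. Define
$$
h_n=\Big(\frac{V(0)L}{f_X(0)M^2n}\Big)^{\frac1{2s+1}},\qquad a_n=a_n(P)=Mh_n^s. \tag{2}
$$
We consider two requirements.

- **G1. Accuracy in both directions.** For all large $n$,
$$\sup_{P\in\mathcal P}\big|P\{m(0)\in\mathrm{CI}_n\}-(1-\alpha)\big|\le\epsilon_n.$$
- **G2. Sharpness in the constant.** Subject to G1, the limit of $\sup_{P\in\mathcal P}\mathbb E_P|\mathrm{CI}_n|/a_n(P)$ is as small as possible.

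Confidence sets are jointly measurable and may be randomized. We write $|\cdot|$ for their Lebesgue measure.

**Our contributions.** The subject of this paper is the constant in G2.

- **C1.** Under G1, the limit in G2 is at least $2(1-\alpha)c_*$, with $c_*$ defined in (4). This holds for every confidence set, even with Gaussian errors and known $f_X$ and $V$ (Theorem 1).
- **C2.** A randomized interval attains the bound over $\mathcal P$, where $f_X$, $V$ and the error law are unknown (Theorem 2). It is shorter, by a fixed factor, than the interval built from the Bernstein radius at level $\epsilon_n$ (Proposition 1).
- **C3.** For locally constant classes, and for locally linear classes at an interior point, $c_*$ is given by one integral of an explicit function (Theorem 3).

**Literature Review.** The optimal length of honest intervals, for which only undercoverage matters, was studied by Donoho (1994), Low (1997) and Armstrong and Kolesár (2018, 2020). Freeman (2026) studies their local power. The Taylor class and its optimal kernels go back at least to Sacks and Ylvisaker (1978). Korostelev (1996) obtained exact constants under a large-deviation criterion, which is the regime of the Bernstein benchmark below.

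Uniform absolute coverage error was studied by Hall and Jing (1995) for a mean and by Calonico, Cattaneo and Farrell (2022) for local polynomials. The latter is the closest earlier work. Its arXiv version gives minimax rates of coverage error within a class of Wald intervals. We allow all intervals and ask for their length. Derumigny and Schmidt-Hieber (2023) bound a related trade-off, between bias and variance, over all estimators. We know of no published determination of the constant in G2.

Requirement G1 says that the associated tests are nearly similar. Analytic methods for similar tests go back to Linnik (1968), and van Garderen and van Giersbergen (2020) compute power envelopes for nearly similar tests in a mediation problem. Combining linear-programming duality with complex analysis is an idea we take from Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017). Optimizing over analytic curves follows the disc method of Poletsky (1991).

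## 2 From the Bernstein Radius to the Split-Kernel Radius

Let $p\ge0$ be the degree of the Taylor polynomial, with $s>p$. Put $I=\mathbb R$ at an interior point and $I=[0,\infty)$ at a boundary point. Call $K:I\to\mathbb R$ *admissible* if it is bounded, measurable and compactly supported, and $\int_Iu^lK(u)\,du=0$ for $1\le l\le p$. Its bias constant is $B(K)=\int_I|K(u)||u|^s\,du$.

### 2.1 The Bernstein Benchmark

There is a simple way to meet G1. Take an interval of level $1-\epsilon_n$, report it with probability $1-\alpha$, and otherwise report the empty set. For an admissible kernel with integral one, the oracle radius of YKD (their Section 2.3) at level $\epsilon_n$ is
$$
\inf_{h>0}\Big\{MB(K)h^s+\Big(\frac{2L\,V(0)\int K^2}{f_X(0)\,nh}\Big)^{1/2}\Big\}.
$$
Its infimum over kernels is $c_{\mathrm B}a_n$, where
$$
c_{\mathrm B}=\inf\Big\{B(K)+\Big(2\int K^2\Big)^{1/2}:\ K\text{ admissible},\ \int K=1\Big\}.
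$$
The benchmark for G2 is therefore $2(1-\alpha)c_{\mathrm B}$.

### 2.2 A Small Tail Probability Is Not Necessary

The benchmark makes the probability of a large estimation error smaller than $\epsilon_n$. For G1 it is enough to *cancel* this probability up to $\epsilon_n$. This can be done by small adjustments, of both signs, to the probability of accepting a value. The resulting radius has the following form.

A *split kernel* $\mathbf K$ consists of finitely many admissible functions $K_1,\dots,K_d$ with $\sum_j\int K_j=1$, together with points $w_1,\dots,w_d\in(-1,1)$. Let
$$
R(w,w')=\frac{\operatorname{artanh}w-\operatorname{artanh}w'}{w-w'},\qquad R(w,w)=\frac1{1-w^2}.
$$
This kernel is positive semidefinite by (A.1). Define
$$
c(\mathbf K)=\sum_jB(K_j)+\frac2\pi\Big(2\sum_{j,l}R(w_j,w_l)\int K_jK_l\Big)^{1/2}, \tag{3}
$$
$$
c_*=\inf_{\mathbf K}c(\mathbf K). \tag{4}
$$
For $d=1$ and $w_1=0$, formula (3) is the Bernstein radius with the multiplier $\sqrt{2L}$ replaced by $(2/\pi)\sqrt{2L}$.

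**Proposition 1 (comparison with the Bernstein constant).** *For every $s>p$, at interior and boundary points,*
$$
0<c_*\le(2/\pi)^{2\rho}\,c_{\mathrm B}.
$$

## 3 Exact Length for Nonparametric Regression

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. Write $m(x)=\mathbb E[Y\mid X=x]$ and $V(x)=\operatorname{Var}(Y\mid X=x)$.

**Assumption 1.** *$X$ has a density $f_X$ on $I\cap[-1,1]$. Both $f_X$ and $V$ take values in $[1/C_0,C_0]$ and are Lipschitz with constant $C_0$.*

**Assumption 2.** *There is a polynomial $P_m$ of degree at most $p$ such that $|m(x)-P_m(x)|\le M|x|^s$ on $I\cap[-1,1]$, where $s>p$.*

**Assumption 3.** *$\mathbb E[|Y|^\varsigma\mid X]\le C_0$, where $\varsigma>2$.*

Let $\mathcal P$ be the set of all such laws. The constants $p,s,M,\varsigma,C_0$ are known. We take $C_0$ large enough that $\mathcal P$ contains the uniform design with standard normal errors, for every $m$ that satisfies Assumption 2 and $|m|\le1$.

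With $p=S$ and $s=S+\delta$, Assumption 2 is the envelope of YKD for $r_S(t)=t^\delta$, imposed on a fixed window. Assumption 3 asks for fewer moments than their $4+1/S$, but it also bounds $m$.

### 3.1 A Lower Bound for All Confidence Sets

**Theorem 1 (no local power below $c_*$).** *Assume (1). Fix $f_X$ and $V$ as in Assumption 1, and let $Y\mid X\sim\mathcal N(m(X),V(X))$. Suppose that $\mathrm{CI}_n$ has absolute coverage error at most $\epsilon_n$ for every $m$ that satisfies Assumption 2 and $|m|\le1$. Then, at $m=0$,*
$$
P_0(ta_n\in\mathrm{CI}_n)\to1-\alpha\qquad\text{for every }|t|<c_*.
$$
*Consequently, $\liminf_n\mathbb E_0|\mathrm{CI}_n|/a_n\ge2(1-\alpha)c_*$.*

**Remark 1.** If $\mathrm{CI}_n$ is an interval and $\alpha<1/2$, it contains both of $\pm ta_n$ with probability at least $1-2\alpha-o(1)$. The obstruction is therefore not caused by rare long intervals.

### 3.2 An Interval That Attains the Bound

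**Theorem 2 (attainment).** *Assume (1). For every split kernel $\mathbf K$ and every $\Delta>c(\mathbf K)$, there are nonempty randomized intervals that satisfy G1 over $\mathcal P$ and*
$$
\limsup_n\sup_{P\in\mathcal P}\frac{\mathbb E_P|\mathrm{CI}_n|}{a_n(P)}\le2(1-\alpha)\Delta.
$$

**Corollary 1 (exact minimax length).** *Under (1),*
$$
\lim_{n\to\infty}\ \inf_{\mathrm{CI}_n}\ \sup_{P\in\mathcal P}\frac{\mathbb E_P|\mathrm{CI}_n|}{a_n(P)}=2(1-\alpha)c_*,
$$
*where the infimum is over randomized intervals with absolute coverage error at most $\epsilon_n$ on $\mathcal P$. The limit is the same if arbitrary confidence sets are allowed.*

For example, $\epsilon_n=n^{-2\rho}/\log n$ gives an absolute error of order $o(n^{-2s/(2s+1)})$, the analogue of the target of YKD. Corollary 1 then applies with $L\sim2\rho\log n$.

**Remark 2.** The interval of Theorem 2 uses one auxiliary uniform variable and a correction term obtained from the Hahn–Banach theorem. Its role is to show that Theorem 1 is sharp. We do not propose it for data analysis.

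## 4 The Constant in Closed Form

For $T>0$, with both sums over odd $j\ge1$, let
$$
\beta(T)=\frac{\sum_j1/\sinh^2(jT)}{\sum_j\cosh(jT)/\sinh^2(jT)},\qquad J_s=\frac{s+1}s\int_0^\infty\beta(T)^{1/s}\,dT.
$$

**Theorem 3 (locally constant and locally linear classes).** *Suppose that $p=0$, or that $p=1$ and the point is interior. Let $\nu=2$ at an interior point and $\nu=1$ at a boundary point. Then, for every $s>p$,*
$$
c_{\mathrm B}=\Big(\frac{(s+1)(2s+1)}{\nu s^2}\Big)^\rho,\qquad c_*=J_s^{-\rho}\,c_{\mathrm B}.
$$

Thus, at the same accuracy, the Bernstein benchmark needs $J_s$ times as many observations to reach the optimal length. Table 1 gives rounded values from Simpson's rule. They are not used in any proof. The last row is the single-kernel bound of Proposition 1, so splitting the kernel brings a further gain.

| $s$ | $1/2$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|
| $J_s$ | 2.60 | 2.96 | 3.39 | 3.85 |
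| $c_*/c_{\mathrm B}$ | 0.79 | 0.70 | 0.63 | 0.58 |
| $(2/\pi)^{2\rho}$ | 0.80 | 0.74 | 0.71 | 0.70 |

*Table 1: The optimal constant relative to the Bernstein constant, in the setting of Theorem 3.*

## 5 Conclusions

Over a Taylor class with a known power envelope, accuracy in both directions has an exact price in length. The radius has the same form as the Bernstein radius, with $\epsilon_n$ in place of $\alpha$, but its constant is smaller. Bernstein calibration uses the moment generating function at real arguments only. Complex arguments lower the constant to $c_*$, and no method lowers it further.

We have not treated unknown $M$ or general moduli. Theorem 1 also applies to nonrandomized, equal-tailed and one-sided intervals, but we do not claim that it is sharp for them.

## Appendix A. Proof of Results in Section 2

The following notation is used in all appendices. Let $\mathbb H$ be the open upper half-plane, $\Omega=\{y\in\mathbb R:|y|>1\}$, and $\kappa_w(y)=1/\{\pi(y-w)\}$. For $w,w'\in(-1,1)$, partial fractions give
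$$
\int_\Omega\kappa_w\kappa_{w'}=\frac2{\pi^2}R(w,w'),\qquad\text{so}\qquad c(\mathbf K)=\sum_jB(K_j)+2\Big\|\sum_j\kappa_{w_j}\otimes K_j\Big\|. \tag{A.1}
$$
The norm is that of $L^2(\Omega\times I)$. For real $v\in L^2(\Omega\times I)$, put
$$
g_w=\int_\Omega v(y,\cdot)\kappa_w(y)\,dy\in L^2(I).
$$

Let $\mathsf P_0=\operatorname{span}\{u,\dots,u^p\}$. Write $[f]$ for the smallest $\vartheta\le\infty$ such that $|f-P|\le\vartheta|u|^s$ almost everywhere on $I$, for some $P\in\mathsf P_0$. Since $s>p$, this $P$ is unique when $[f]<\infty$.

For $y_0>0$, let $\omega$ be the probability measure with density $y_0/\{\pi(y^2+y_0^2)\}$. Suppose that $G$ is bounded and analytic on $\mathbb H$, and extends continuously to all but finitely many real points. Then (Garnett, 2007, Chapters I–II)
$$
G(iy_0)=\int G\,d\omega,\qquad\log|G(iy_0)|\le\int\log|G|\,d\omega. \tag{A.2}
$$

The function $z(w)=\pi^{-1}\log\{(1+w)/(1-w)\}$ maps $\mathbb H$ onto the strip $0<\operatorname{Im}z<1$, and $(-1,1)$ onto $\mathbb R$. It sends $\infty$ to $i$. It sends $iy_0$ to $i(1-q)$, where $q=\omega((-1,1))\sim2/(\pi y_0)$ as $y_0\to\infty$.

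**Lemma A.1 (duality).**

*(i) Let $0<t<c_*$ and $\vartheta=t/c_*$. There is a $v$, odd in $y$, with $\|v\|\le2\vartheta$ and $[g_w-t]\le\vartheta$ for all $w\in(-1,1)$.*

*(ii) If $\|v\|\le2$ and $[g_w-t]\le1$ for all $w\in(-1,1)$, then $t\le c_*$.*

**Proof.** For (ii), every split kernel satisfies
$$
t=\sum_j\int K_j(t-g_{w_j})+\Big\langle v,\sum_j\kappa_{w_j}\otimes K_j\Big\rangle\le c(\mathbf K).
$$

For (i), we use the theorem of Mazur and Orlicz (1953). Let $N$ be a sublinear functional on a real vector space, and let $x_k$ be vectors and $b_k$ real numbers. If $\sum c_kb_k\le N(\sum c_kx_k)$ for all finite nonnegative combinations, then some linear functional $\ell\le N$ satisfies $\ell(x_k)\ge b_k$ for all $k$.

By (4), (A.1) and homogeneity, all finite families of admissible $K_j$ and points $w_j$ satisfy
$$
\sum_j\Big\{t\int K_j-\vartheta B(K_j)\Big\}\le2\vartheta\Big\|\sum_j\kappa_{w_j}\otimes K_j\Big\|.
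$$
Hence there is a $v$ with $\|v\|\le2\vartheta$ and $\int K(t-g_w)\le\vartheta B(K)$ for all $w$ and all admissible $K$.

Fix $w$, and extend the functional $K\mapsto\int K(g_w-t)$ to $L^1(|u|^sdu)$ with norm at most $\vartheta$. The extension is integration against a function $r$ with $|r|\le\vartheta|u|^s$. Now $g_w-t-r$ annihilates every admissible $K$, so it belongs to $\mathsf P_0$. Thus $[g_w-t]\le\vartheta$.

Finally, replacing $v(y,u)$ by $-v(-y,u)$ replaces $g_w$ by $g_{-w}$. The average of the two choices is odd in $y$ and satisfies the same bounds. ∎

**Proof of Proposition 1.** Take $d=1$, $w_1=0$ and $K_1=K(\cdot/h)/h$. The infimum over $h$ of $B(K)h^s+\gamma(2\int K^2/h)^{1/2}$ is $\gamma^{2\rho}$ times its value at $\gamma=1$. The choice $\gamma=2/\pi$ gives the upper bound. Raising $p$ shrinks the admissible set, so $c_*$ is at least its value for $p=0$. That value is positive by Theorem 3, whose proof does not use this proposition. ∎

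## Appendix B. Proof of Results in Section 3

Corollary 1 follows from the two theorems by letting $\Delta\downarrow c_*$.

### B.1 Proof of Theorem 1

We construct an analytic family of complex regression functions. Along a real segment, its members satisfy Assumption 2 and have the value $ta_n$ at zero. At one point of $\mathbb H$, the member is statistically indistinguishable from zero.

The case $t=0$ is immediate, and negative $t$ follows by changing signs. Fix $0<t<c_*$ and take $v,\vartheta$ from Lemma A.1. Put $\delta=(1-\vartheta)/4$ and $E_\delta=[-1+\delta,1-\delta]$.

**Step 1 (a bounded family).** For $w\in E_\delta$, write $g_w-t=P_w+r_w$ with $P_w\in\mathsf P_0$ and $|r_w|\le\vartheta|u|^s$. The norms $\|g_w\|$ are bounded on $E_\delta$, and hence so are the coefficients of $P_w$. Choose $u_2>1$ such that $|t+P_w(u)|\le\delta|u|^s$ for $|u|>u_2$ and $w\in E_\delta$.

For small $u_0>0$, let $\Pi f\in\mathsf P_0$ be the least-squares fit to $f$ on $[0,u_0]$. By scaling,
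$$
|\Pi r_w(u)|\le Cu_0^s(|u|/u_0)^p\qquad\text{for }|u|\ge u_0.
$$
Since $s>p$, we can choose $J\ge1$, independent of $u_0$, such that this is at most $\delta|u|^s$ for $|u|\ge u_1:=Ju_0$.

Partition $\{u\in I:u_1\le|u|\le u_2\}$ into finitely many short intervals, and let $\mathcal A$ average over each of them. Define
$$
\mathcal Tf=\mathbf 1_{|u|\le u_2}\,\Pi f+\mathbf 1_{u_1\le|u|\le u_2}\,\mathcal A(f-\Pi f),\qquad\tilde g_w=t\mathbf 1_{|u|\le u_2}+\mathcal T(g_w-t).
$$
For $w\in E_\delta$, compare $\tilde g_w-t$ with the polynomial $P_w+\Pi r_w$. Their difference vanishes for $|u|<u_1$. It is at most $(\vartheta+2\delta)|u|^s$ for $u_1\le|u|\le u_2$, if the mesh is small. It is at most $2\delta|u|^s$ for $|u|>u_2$. Hence $[\tilde g_w-t]\le\vartheta+2\delta$.

We can also write
$$
\tilde g_w=\tilde g_\infty+\int_\Omega\tilde v(y,\cdot)\kappa_w(y)\,dy,\qquad\tilde v=\mathcal Tv,\qquad\tilde g_\infty=t(\mathbf 1_{|u|\le u_2}-\mathcal T1). \tag{B.1}
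$$
As the mesh tends to zero, $\tilde v$ converges in $L^2$ to $\mathbf 1_{|u|<u_1}\Pi v+\mathbf 1_{u_1\le|u|\le u_2}v$. The first term has norm at most $C_J\|v\mathbf 1_{[0,u_0]}\|$, which vanishes with $u_0$. Also, as the mesh tends to zero, $\tilde g_\infty$ converges uniformly to $t(1-\Pi1)\mathbf 1_{|u|<u_1}$.

The number $C_1=1+t\sup_{|u|\le u_1}|1-\Pi1(u)|$ does not depend on $u_0$. Put
$$
\tau(u)=2\log\frac{2C_1}{\delta\min(1,|u|)^s},
$$
which is locally integrable. By choosing first $u_0$ and then the mesh, we obtain
$$
\|\tilde v\|<2(\vartheta+\delta),\qquad\sup|\tilde g_\infty|<C_1,\qquad\int\tilde g_\infty^2\,\tau\le\delta^2. \tag{B.2}
$$

The range of $\mathcal T$ is finite-dimensional, and $[\cdot]$ is a finite seminorm on it. We may therefore replace $\tilde v$ in (B.1) by a nearby function of $y$ with values in that range which is odd, smooth and compactly supported in $\Omega$. This can be done so that (B.2) persists and
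$$
[\tilde g_w-t]\le\vartheta+3\delta\qquad(w\in E_\delta).
$$
Now $\tilde g_w(u)$ is bounded in $(w,u)$, analytic in $w\in\mathbb H$, and continuous up to $\mathbb R$. On $\mathbb R$ its imaginary part is $\tilde v$, extended by zero. By oddness, $\tilde g_{iy_0}$ is real, and it tends uniformly to $\tilde g_\infty$ as $y_0\to\infty$.

**Step 2 (steering the family to zero).** Take $y_0$ so large that $q\le1/2$ and $|\tilde g_{iy_0}|\le C_1$. Define
$$
\phi_u(w)=\frac{\cos\{\tau(u)z(w)\}}{\cosh\{\tau(u)(1-q)\}},\qquad g^n_w(u)=\tilde g_w(u)-\mathbf 1_{|u|>L^{-2}}\,\tilde g_{iy_0}(u)\,\phi_u(w).
$$
On $(-1,1)$, the function $\phi_u$ is real and $|\phi_u|\le2e^{-\tau(u)/2}\le\delta|u|^s/C_1$. Moreover, $\phi_u(iy_0)=1$. Therefore
$$
[g_w^n-t]\le1\quad(w\in E_\delta),\qquad|g^n_{iy_0}|\le C_1\mathbf 1_{|u|\le L^{-2}}. \tag{B.3}
$$
By construction the envelope bound holds at every $u$, and $g^n_w(0)=t$.

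On $\mathbb H$ we have $|\phi_u|\le e^{q\tau(u)}$. Hence $\sup_{w,u}|g_w^n(u)|=O(L^{4s})$. By (A.2), $\int\phi_u^2\,d\omega=1$, so
$$
\int(\operatorname{Im}\phi_u)^2d\omega=\frac12\Big(\int|\phi_u|^2d\omega-1\Big)\le q\,\tau(u)\,e^{2q\tau(u)}.
$$
For small $q$, the function $\tau e^{2q\tau}$ has a fixed locally integrable majorant. Minkowski's inequality, dominated convergence and (B.2) now give, as $y_0\to\infty$ and uniformly in $n$,
$$
\frac1{2q}\int\|\operatorname{Im}g^n_y\|^2\,d\omega(y)\le\frac12\big\{\sqrt2(\vartheta+\delta)+\delta\big\}^2+o(1)\le1-2\delta+o(1).
$$
Since $\omega(E_\delta)/q\to1-\delta$, we can fix $y_0$ such that, for all $n$,
$$
\omega(E_\delta)-\frac12\int\|\operatorname{Im}g_y^n\|^2\,d\omega(y)\ge\frac{\delta q}2. \tag{B.4}
$$

**Step 3 (analytic continuation of the coverage).** Put $m_w(x)=a_ng_w^n(x/h_n)$. By (1), $\sup_{w,x}|m_w(x)|\to0$. Let $\varphi\in[0,1]$ be the probability, given the data, that $ta_n\in\mathrm{CI}_n$. Define
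$$
G(w)=\int\varphi\prod_{i=1}^n\frac{f_X(x_i)}{\sqrt{2\pi V(x_i)}}\exp\Big\{-\frac{(y_i-m_w(x_i))^2}{2V(x_i)}\Big\}\,dx\,dy-(1-\alpha).
$$
This function is bounded and analytic on $\mathbb H$, and continuous up to $\mathbb R\setminus\{\pm1\}$. Take absolute values inside the integral and use $nh_na_n^2f_X(0)/V(0)=L$. Uniformly in $w$, we get
$$
|G(w)|\le1+\Big(\int f_X\,e^{(\operatorname{Im}m_w)^2/(2V)}\Big)^n\le2\exp\Big\{(1+o(1))\frac L2\|\operatorname{Im}g_w^n\|^2\Big\}.
$$

For $w\in E_\delta$, (B.3) shows that $m_w$ satisfies Assumption 2 with $m_w(0)=ta_n$. Hence $|G(w)|\le e^{-L}$ there. By (A.2) and (B.4),
$$
\log|G(iy_0)|\le\log2-L\{\delta q/2-o(1)\}\to-\infty.
$$
The function $m_{iy_0}$ is real. By (B.3), the Kullback–Leibler divergence between its $n$-sample law and that of $m=0$ is $O(1/L)$. Pinsker's inequality gives $P_0(ta_n\in\mathrm{CI}_n)\to1-\alpha$.

Finally, $\mathbb E_0|\mathrm{CI}_n|/a_n=\int P_0(ta_n\in\mathrm{CI}_n)\,dt$ by Fubini's theorem, as in Pratt (1961). Fatou's lemma completes the proof. ∎

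### B.2 Proof of Theorem 2

Write $e_j=\int K_j$ and $\Sigma_{jl}=\int K_jK_l$. All remainders below are uniform over $\mathcal P$.

**Step 1 (pilot estimates).** By Assumptions 2 and 3, the coefficients of $P_m$ are uniformly bounded. Hence the functions $m$ are equicontinuous at zero.

Use the first $n_0=\lceil n/\log n\rceil$ observations, and let $\bar Y=Y\mathbf 1\{|Y|\le n^{1/10}\}$. For $k=0,1,2$, average the variables
$$
n^{1/10}\,\mathbf 1\{0\le X_i\le n^{-1/10}\}\,\bar Y_i^k.
$$
Their means converge to $f_X(0)$ times $1$, $m(0)$ and $V(0)+m(0)^2$, respectively. By Hoeffding's inequality, the averages are within $1/\log n$ of their means, except with probability $O(\exp(-n^{1/4}))$.

Form the plug-in estimates $\hat f$ and $\hat V$, and clip them to $[1/C_0,C_0]$. Define $\hat h$ and $\hat a=M\hat h^s$ from (2). Outside the exceptional event, $\hat h/h_n$ and $\hat a/a_n$ are $1+o(1)$. Because of the clipping, also $\mathbb E\hat a=(1+o(1))a_n$.

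**Step 2 (weights).** For $i>n_0$, put $U_i=X_i/\hat h$ and
$$
W_{ij}=\frac{K_j(U_i)+Q_j(U_i)\mathbf 1\{|U_i|\le1\}}{n\hat h\hat f}.
$$
Here $Q_j$ is the polynomial of degree at most $p$ for which $\sum_iW_{ij}=e_j$ and $\sum_iW_{ij}U_i^l=0$ for $1\le l\le p$. Set $Q_j=0$ if this linear system is singular.

Let $F$ be a fixed bounded function with compact support. Bernstein's inequality, applied given the pilot sample, shows that
$$
(n\hat h\hat f)^{-1}\sum_{i>n_0}F(U_i)=\int_IF+o(1),
$$
except with probability $O(\exp(-n^c))$ for some $c>0$. We need this for finitely many $F$. There is therefore an event $\mathcal G$, determined by the pilot sample and the design, with $P(\mathcal G^c)=o(\epsilon_n)$ and the following properties. On $\mathcal G$ the system is nonsingular, the coefficients of $Q_j$ are $o(1)$, and
$$
\max_i|W_{ij}|=O\Big(\frac1{nh_n}\Big),\qquad\sum_i|W_{ij}|=O(1),
$$
$$
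\sum_i|W_{ij}||U_i|^s=B(K_j)+o(1),\qquad\sum_iW_{ij}W_{il}=\frac{\Sigma_{jl}+o(1)}{nh_nf_X(0)}.
$$

**Step 3 (a Bernstein bound at complex arguments).** Choose $\gamma\in(\rho/(\varsigma-1),\rho)$ and let $\tilde Y_i=Y_i\mathbf 1\{|Y_i|\le n^\gamma\}$. Since $a_n=n^{-\rho+o(1)}$, truncation changes conditional means by $o(a_n)$ and conditional variances by $o(1)$. Define vectors $Z,\xi\in\mathbb R^d$ by
$$
Z_j=\frac1{\hat a}\sum_iW_{ij}\tilde Y_i,\qquad\xi=Z-\frac{m(0)}{\hat a}\,e.
$$

Condition on the pilot sample and the design, within $\mathcal G$. Polynomial reproduction and Assumption 2 give $|\mathbb E\xi_j|\le B(K_j)+o(1)$.

For $\zeta$ in a bounded subset of $\mathbb C^d$, write $L\zeta^\top(\xi-\mathbb E\xi)=\sum_i\chi_i$, with independent centered summands. Step 2 gives
$$
\max_i|\chi_i|=O(n^\gamma a_n)=o(1),\qquad\sum_i\mathbb E\chi_i^2=L\{\zeta^\top\Sigma\zeta+o(1)\},\qquad\sum_i\mathbb E|\chi_i|^2=O(L).
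$$
Taylor expansion gives $\log|\mathbb Ee^{\chi_i}|=\frac12\operatorname{Re}\mathbb E\chi_i^2+o(\mathbb E|\chi_i|^2)$. Hence
$$
\big|\mathbb Ee^{L\zeta^\top\xi}\big|\le\exp\Big[L\Big\{\sum_jB(K_j)|\operatorname{Re}\zeta_j|+\tfrac12\operatorname{Re}(\zeta^\top\Sigma\zeta)+o(1)\Big\}\Big]. \tag{B.5}
$$

**Step 4 (acceptance probabilities).** Apply Lemma D.1 to the family of all conditional laws of $\xi$ that arise in Step 3, as $P$ ranges over $\mathcal P$. It supplies $\lambda$, $\varrho$, $c$ and $\psi_n$, none of which depends on the unknown $P$. Let $N$ be standard normal in $\mathbb R^d$, and put
$$
H(x)=P\big(|\lambda^\top(x+\sqrt{\varrho/L}\,N)|\le\Delta\big),\qquad\bar\psi(x)=\mathbb E\psi_n(x+\sqrt{\varrho/L}\,N).
$$
With $\delta_n=e^{-cL}$, we have $|\bar\psi|\le\delta_n$ and $|\nabla\bar\psi|=O(\delta_n\sqrt L)$. Conditionally on $\mathcal G$, we also have
$$
|\mathbb E(H+\bar\psi)(\xi)-1|\le\delta_n\epsilon_n.
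$$
By (B.5) at real arguments, there is a fixed $D$ such that $P(|\lambda^\top\xi|>D\mid\mathcal G)\le e^{-2L}$.

Let $\hat t=\lambda^\top Z$. For $t\in\mathbb R$, define
$$
A(t)=\mathbf 1\{|t-\hat t|\le D\}\,\big\{\delta_n+(1-\alpha-\delta_n)(H+\bar\psi)(Z-te)\big\}.
$$
For large $n$, this is positive and smooth on $[\hat t-D,\hat t+D]$. At $t=m(0)/\hat a$ we have $Z-te=\xi$ and $\hat t-t=\lambda^\top\xi$. Hence
$$
\mathbb EA(m(0)/\hat a)=1-\alpha+o(\epsilon_n). \tag{B.6}
$$
Since $\lambda^\top e=1$, the function $t\mapsto H(Z-te)$ is an average of indicators of intervals of length $2\Delta$. Therefore, for every data set,
$$
\int A\le2(1-\alpha)\Delta+o(1),\qquad\operatorname{TV}(A)\le2(1-\alpha)+o(1)<2, \tag{B.7}
$$
where TV is the total variation on $\mathbb R$.

**Step 5 (the interval).** On $[\hat t-D,\hat t+D]$, the function
$$
t\mapsto A(\hat t-D)+\int_{\hat t-D}^t(A')_+
$$
is nondecreasing and ends at $\operatorname{TV}(A)/2<1$. Add an increasing affine function, vanishing at the left endpoint, so that the sum $F_1$ ends at $1$. Then $F_2=F_1-A$ is nondecreasing, starts at $0$, and satisfies $F_2<F_1$. Let $\mathsf U$ be an independent uniform variable on $(0,1)$, and set
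$$
\mathrm{CI}_n=\{\hat at:\ |t-\hat t|\le D,\ F_2(t)<\mathsf U\le F_1(t)\}.
$$
Monotonicity shows that this is an interval. It is nonempty, because the first $t$ with $F_1(t)\ge\mathsf U$ qualifies. Given the data, it contains $\hat at$ with probability $A(t)$. Thus (B.6) gives G1, and (B.7) together with Step 1 gives the length bound. ∎

## Appendix C. Proof of Results in Section 4

**Proof of Theorem 3.** All sums over $j$ run over odd positive integers.

**Step 1 (reduction to a scalar problem).** For $b>0$, let
$$
\Lambda(b,\mu)=\inf\Big\{\tfrac14\|v\|^2:\ v\in L^2(\Omega),\ |\langle v,\kappa_w\rangle-\mu|\le b\text{ for all }w\in(-1,1)\Big\}.
$$
This is convex in $\mu$ and vanishes for $|\mu|\le b$.

If $p=0$, the constraint $[g_w-t]\le1$ separates over $u$. To obtain a common null set, use rational $w$ and continuity. If $p=1$ and $I=\mathbb R$, averaging $v(y,u)$ with $v(y,-u)$ removes the linear term without increasing the norm, so the problem is the same. By Lemma A.1,
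$$
c_*=\sup\Big\{t:\ \nu\int_0^\infty\Lambda(u^s,t)\,du\le1\Big\}. \tag{C.1}
$$
Here we use that the scalar minimizers found below depend measurably on $b$.

**Step 2 (a feasible function).** Fix $T,c>0$ and let
$$
f(x)=c\sum_j\frac{\cos jx}{\sinh^2jT},\qquad b=f(0),\qquad\mu=f(iT).
$$
Then $b/\mu=\beta(T)$, and $f$ is analytic for $|\operatorname{Im}x|<2T$. On $\mathbb R$ we have $|f|\le b$. Equality holds exactly at the points $l\pi$, $l\in\mathbb Z$, where $f(l\pi)=(-1)^lb$.

The function $g(w)=\mu-f(Tz(w))$ is bounded on $\mathbb H$, real on $(-1,1)$, and $O(1/|w|)$ at infinity. It therefore lies in the Hardy space $H^2$. Hence $g(w)=\int_\Omega v\kappa_w$ with $v=\operatorname{Im}g$ on $\Omega$, and $v$ is feasible for $\Lambda(b,\mu)$. Explicitly,
$$
v(y)=c\sum_j\frac{\sin j\theta}{\sinh jT}\qquad\text{at }y=\coth\frac{\pi\theta}{2T}.
$$
The constraint is active exactly at the points $w_l=\tanh x_l$, where $x_l=\pi^2l/(2T)$.

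**Step 3 (optimality).** The Fourier transform of $\frac\pi{2T}\operatorname{sech}^2\frac{\pi\theta}{2T}$ at frequency $k$ is $2Tk/\sinh Tk$. With $x=\pi\theta/(2T)$, Poisson summation gives
$$
\frac\pi{2T}\sum_{l\in\mathbb Z}(-1)^l\operatorname{sech}^2(x-x_l)=\frac{4T}\pi\sum_j\frac{j\cos j\theta}{\sinh jT}. \tag{C.2}
$$
Integrate in $\theta$ from $0$, and use
$$
\tanh(x-x_l)+\tanh x_l=\frac{\operatorname{sech}^2x_l}{\coth x-\tanh x_l}.
$$
The result is
$$
v=\sum_l\gamma_l\kappa_{w_l},\qquad\gamma_l=\frac{c\pi^2}{4T}(-1)^l\operatorname{sech}^2x_l.
$$
This series converges absolutely in $L^2(\Omega)$, since $\|\kappa_{w_l}\|=(\sqrt2/\pi)\cosh x_l$.

Both $\sum_jj/\sinh jT$ and $\sum_j\cosh jT/\sinh^2jT$ equal $2\sum_{j,k\text{ odd}}je^{-jkT}$. So (C.2) at $\theta=0$ yields $\sum_l\gamma_l=2T\mu$.

Since $g(w_l)=\mu-(-1)^lb$, we have $\|v\|^2=\mu\sum_l\gamma_l-b\sum_l|\gamma_l|$. If $v'$ is feasible for $\Lambda(b,\mu')$, then
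$$
\langle v,v'\rangle\ge\mu'\sum_l\gamma_l-b\sum_l|\gamma_l|=\|v\|^2+2T\mu(\mu'-\mu).
$$
Together with $\|v'\|^2\ge2\langle v,v'\rangle-\|v\|^2$, this gives
$$
\Lambda(b,\mu')\ge\tfrac14\|v\|^2+T\mu(\mu'-\mu).
$$
Hence $v$ is the minimizer, and $T\mu$ is a subgradient of $\Lambda(b,\cdot)$ at $\mu$.

**Step 4 (integration).** The function $\beta$ is continuous and at most $1/\cosh T$. It tends to $1$ as $T\downarrow0$, because $T^2$ times either series tends to $\sum_jj^{-2}$. It is also injective: the minimizer for given $(b,\mu)$ is unique, and its active points determine $T$. So $\beta$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$, and
$$
\Lambda(b,t)=\int_b^t\mu\,\beta^{-1}(b/\mu)\,d\mu\qquad(t>b).
$$
By Fubini's theorem,
$$
\int_0^\infty\Lambda(u^s,t)\,du=\int_0^t\mu^{1+1/s}d\mu\int_0^1\beta^{-1}(u^s)\,du=\rho\,t^{1/\rho}\int_0^\infty\beta(T)^{1/s}dT.
$$
Now (C.1) gives $c_*=\{(s+1)(2s+1)/(\nu s^2J_s)\}^\rho$.

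**Step 5 (the Bernstein constant).** Let $g=(t-|u|^s)_+$, with $t$ chosen so that $\int_Ig^2=2$. This means $t=\{(s+1)(2s+1)/(\nu s^2)\}^\rho$. Every admissible $K$ with integral one satisfies
$$
t=\int K(t-g)+\int Kg\le B(K)+\Big(2\int K^2\Big)^{1/2}.
$$
Equality holds for $K=g/\int g$, which is admissible in the cases considered. Hence $c_{\mathrm B}=t$. ∎

## Appendix D. Technical Lemma

**Lemma D.1 (cancelling a tail probability).** *Let $\mathbf K$ be a split kernel, let $\Delta>c(\mathbf K)$, and let $L\to\infty$. Define $e$ and $\Sigma$ as in Section B.2. Let $\mathcal Q_n$ be families of compactly supported laws on $\mathbb R^d$ that satisfy (B.5), uniformly over $\mathcal Q_n$ and over bounded sets of $\zeta$.*

*Then there are fixed $\varrho,c>0$ and $\lambda\in\mathbb R^d$, with $\lambda^\top e=1$, such that the following holds. For large $n$ there is a measurable $\psi_n$ with $|\psi_n|\le e^{-cL}$ and*
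$$
\big|P(|\lambda^\top\xi'|>\Delta)-\mathbb E\psi_n(\xi')\big|\le e^{-(1+c)L}
$$
*whenever $\xi'=\xi+\sqrt{\varrho/L}\,N$, where the law of $\xi$ belongs to $\mathcal Q_n$ and $N$ is an independent standard normal vector.*

**Proof.** Put $\Sigma_\varrho=\Sigma+\varrho I_d$ and
$$
\Psi(\zeta)=\sum_jB(K_j)|\operatorname{Re}\zeta_j|+\tfrac12\operatorname{Re}(\zeta^\top\Sigma_\varrho\zeta).
$$
Then $|\mathbb Ee^{L\zeta^\top\xi'}|\le e^{L\{\Psi(\zeta)+o(1)\}}$ on bounded sets.

**Step 1 (an analytic curve).** Since $\kappa_{-w}(y)=-\kappa_w(-y)$, the norm in (A.1) does not increase when each $\kappa_{w_j}$ is replaced by $(\kappa_{w_j}+\kappa_{-w_j})/2$. The map $w\mapsto\kappa_w$ is continuous into $L^2(\Omega)$. We can therefore choose even probability densities $\varphi_j\in C_c^\infty(-1,1)$ and $\varrho>0$ such that, with $\bar\kappa_j=\int\varphi_j(w)\kappa_w\,dw$,
$$
\sum_jB(K_j)+2\sigma<\Delta,\qquad\sigma^2:=\int_\Omega\bar\kappa^\top\Sigma_\varrho\bar\kappa>0.
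$$
Define
$$
\zeta_j(w)=\frac2{\sigma\pi i}\int\frac{\varphi_j(y)}{y-w}\,dy.
$$
The curve $\zeta$ is bounded, analytic on $\mathbb H$ and continuous up to $\mathbb R$. On $\mathbb R$, its real part is $2\varphi/\sigma$ and its imaginary part is odd. On $\Omega$ it equals $2i\bar\kappa/\sigma$.

Since $\zeta(w)=O(1/|w|)$, Cauchy's theorem gives $\int_{\mathbb R}\zeta^\top\Sigma_\varrho\zeta=0$. The integral over $\Omega$ is $-4$, so the integral over $(-1,1)$ is $4$.

Let $\zeta_0=\zeta(iy_0)$, which is real, and let
$$
\Gamma=\int_{-1}^1\{1+\Psi(\zeta(y))\}\,d\omega(y).
$$
As $y_0\to\infty$,
$$
\pi y_0\,\zeta_0^\top e\to\frac2\sigma,\qquad\pi y_0\,\Gamma\to4+\frac2\sigma\sum_jB(K_j)=\frac2\sigma\Big\{\sum_jB(K_j)+2\sigma\Big\}.
$$
Fix $y_0$ so large that $\zeta_0^\top e>0$ and $\Gamma<\Delta\,\zeta_0^\top e$. Put $\lambda=\zeta_0/\zeta_0^\top e$.

**Step 2 (signed mixtures).** Let $F=\sum_kc_kf_k$ be any finite real combination of densities of vectors $\xi'$ as in the statement. Put
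$$
\mathsf A=\|F\|_1+e^{-L}\sum_k|c_k|,\qquad\hat F(\zeta)=\int e^{L\zeta^\top x}F(x)\,dx.
$$
All remainders below are uniform in $F$.

For $b\in\mathbb R^d$, apply (A.2) to $w\mapsto\hat F(\zeta(w)+ib)$. On $\Omega$ the argument is purely imaginary, so the modulus is at most $\mathsf A$. On $(-1,1)$ it is at most
$$
\mathsf A\exp\big[L\{1+\Psi(\zeta(y)+ib)+o(1)\}\big].
$$
Moreover,
$$
\Psi(\zeta+ib)\le\Psi(\zeta)-b^\top\Sigma_\varrho\operatorname{Im}\zeta.
$$
The last term integrates to zero over $(-1,1)$, because $\operatorname{Im}\zeta$ is odd and $\omega$ is even. Hence, uniformly for bounded $b$,
$$
|\hat F(\zeta_0+ib)|\le\mathsf A\,e^{L\{\Gamma+o(1)\}}.
$$

For every $b$, the Gaussian component of $\xi'$ also gives $|\hat F(\zeta_0+ib)|\le\mathsf A\,e^{L(C-\varrho|b|^2/2)}$, with $C$ fixed. Use the first bound on a large fixed ball and the second outside it. Fourier inversion, whose factor $(L/2\pi)^d$ is $e^{o(L)}$, yields
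$$
|F(x)|\le\mathsf A\exp\big[L\{\Gamma-\zeta_0^\top x+o(1)\}\big].
$$
Since $\Psi$ is even, the same bound holds with $-\zeta_0$ in place of $\zeta_0$.

By the moment bound at real arguments, each $f_k$ has mass at most $e^{-2L}$ outside a large fixed ball. So $|F|$ has mass at most $\mathsf Ae^{-L}$ there. Inside the ball we integrate the pointwise bound and use $\Gamma<\Delta\zeta_0^\top e$. For some fixed $c>0$ and all large $n$, this gives
$$
\Big|\int_{|\lambda^\top x|>\Delta}F\Big|\le e^{-cL}\|F\|_1+e^{-(1+c)L}\sum_k|c_k|. \tag{D.1}
$$

**Step 3 (the correction).** The pairs $(F,(c_k))$ form a subspace of $L^1(\mathbb R^d)\oplus\ell^1(\mathcal Q_n)$. The integral in (D.1) is a linear functional on this subspace, dominated by the norm on the right side. Extend it by the Hahn–Banach theorem. The extension has the form
$$
\int\psi_nF+\sum_kc_kr_k,\qquad|\psi_n|\le e^{-cL},\quad|r_k|\le e^{-(1+c)L}.
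$$
Evaluating it at a single law proves the lemma. ∎
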